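# Recursive Queries over Weakly Frontier-Guarded Rules Are Decidable Only When the Core Chase Terminates

Claude

*Autonomous unpublished manuscript*

## Abstract

Acyclicity notions guarantee that the chase of a set of existential rules is finite, and so they allow arbitrary datalog queries to be answered by materialisation. Without such a guarantee, datalog queries are known to be undecidable in general, but the known proofs use rules chosen for the purpose. In this paper, we show that the guarded family contains no exceptions. For every equality-free, weakly frontier-guarded set of rules and every instance, entailment of datalog queries is decidable if and only if a finite universal model exists. For constant-free frontier-guarded rules we obtain a decidable dichotomy: either the rules can be replaced by weakly acyclic ones and all datalog queries have polynomial data complexity, or some fixed datalog query is undecidable over varying data.

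Transitive roles are not guarded, and they do provide exceptions. For Horn-$\mathcal{SHI}$ ontologies that use inverse roles only in value restrictions, we determine exactly when datalog queries are decidable. The decidable cases include ontologies without a finite universal model.

## 1. Introduction

Existential rules extend datalog with existential quantifiers in rule heads. They serve both as database dependencies and as an ontology language. Queries over a set of rules and an instance can be evaluated in a *universal model*, which the *chase* constructs, but this model is often infinite.

Two responses to this problem have been especially influential. *Acyclicity notions* ensure that the chase stops. They include weak acyclicity (Fagin, Kolaitis, Miller, & Popa, 2005) and the more general notions MSA and MFA (Cuenca Grau, Horrocks, Krötzsch, Kupke, Magka, Motik, & Wang, 2013). *Guardedness* and its generalisations, up to weak frontier-guardedness, allow the chase to be infinite but keep it tree-like (Calì, Gottlob, & Kifer, 2013; Baget, Leclère, Mugnier, & Salvat, 2011). Both responses make conjunctive queries (CQs) decidable.

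### 1.1 Acyclicity and Recursive Queries

Cuenca Grau et al. (2013) identified an advantage of the first response: an ontology can be extended with arbitrary datalog rules as long as the result is acyclic. In particular, a finite chase supports every *datalog query*, that is, every set of recursive rules that defines new predicates on top of the ontology.

Tree-likeness offers no such guarantee. Recursive rules are undecidable over description logics (Levy & Rousset, 1998; Horrocks & Patel-Schneider, 2004), and datalog queries are undecidable already under inclusion dependencies (Calvanese & Rosati, 2003). Positive results for infinite chases therefore restrict the queries, for example to DL-safe rules (Motik, Sattler, & Studer, 2005), monadically defined queries (Rudolph & Krötzsch, 2013), or path queries (Baget, Bienvenu, Mugnier, & Thomazo, 2026).

These undecidability results concern whole languages. They say little about a given ontology that fails an acyclicity test, as 123 of the 336 ontologies examined by Cuenca Grau et al. do. Such an ontology might admit an algorithm for recursive queries that has nothing to do with materialisation. Individual ontologies have been classified by the complexity of CQs (Lutz & Wolter, 2017; Hernich, Lutz, Papacchini, & Wolter, 2017), and the existence of a finite universal model is decidable for guarded rules (Hernich, 2012). Neither line of work tells us whether such a model is *needed*.

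### 1.2 Obstacles to a Converse

One would like to run a counter machine along an infinite branch of the chase. A query, however, cannot see the branches of the chase, and it cannot test whether two elements differ.

**Example 1.** *Consider the following rules.*

$$A(x) \to \exists y.[R(x,y)\wedge A(y)] \tag{1}$$
$$R(x,y) \to \exists z.[R(x,z)\wedge R(z,y)] \tag{2}$$

*On $\{A(a)\}$, rule (1) produces a successor relation. On $\{A(a),R(a,a)\}$, its skolem chase is still infinite, but it folds onto $a$ and all datalog queries are decidable.*

*On $\{R(a,a')\}$, the chase of rule (2) does not fold onto a finite part. Nevertheless, lengths of $R$-paths are useless for counting, since every edge is parallel to paths of all positive lengths. A successor relation appears when $R$ is restricted to the infinitely many $R$-successors of $a$.* ◇

In general, the useful part of the chase may surround several elements of infinite degree, and it need not be connected to any constant. Moreover, the reason why it does not fold may be spread over infinitely many infinite side branches.

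### 1.3 Our Contributions

Our main result is that a counter can always be found. Let $\Sigma$ be an equality-free, weakly frontier-guarded set of rules, and let $I$ be an instance. We show that the set of datalog queries entailed by $\Sigma$ and $I$ is decidable if $\Sigma$ and $I$ have a finite universal model, and that it is r.e.-complete otherwise (Theorem 17). The rules may have arbitrary heads, and both the rules and the queries may use constants and predicates of any arity.

The proof has three steps. In Section 3 we show that infinite side branches need only be inspected to a linear depth, and that the path-like patterns which cannot be folded form a regular language. In Section 4 we extract from this language a periodic pattern that measures length up to a constant factor. In Section 5 we construct a program that uses the lengths measured so far to inspect side branches more deeply, and thus to measure greater lengths.

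In Section 6 we consider all instances at once. A constant-free frontier-guarded rule set either has a weakly acyclic rewriting that preserves all datalog queries, or it admits a fixed query with undecidable data complexity, and one can decide which is the case (Theorem 19). For these rules, acyclicity is thus necessary up to rewriting.

In Section 7 we show that transitivity changes the picture. For Horn-$\mathcal{SHI}$ ontologies with inverse roles only in value restrictions, datalog queries are undecidable exactly when a computable finite graph contains a certain kind of cycle (Theorem 21). Other cycles rule out a finite universal model but do not affect decidability.

## 2. Preliminaries

In this section we fix our notation and describe the structures and counters used in the proof.

### 2.1 Rules and Queries

An *instance* is a finite set of facts over constants. A *rule* has the form $\varphi(\vec x,\vec z)\to\exists\vec y.\psi(\vec x,\vec y)$, where $\varphi$ and $\psi$ are conjunctions of function-free atoms without equality. The variables $\vec x$ shared by $\varphi$ and $\psi$ form its *frontier*. We assume that the predicates of the given rules and instances have positive arity.

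A rule is *frontier-guarded* if some body atom contains its frontier. For a finite rule set $\Sigma$, the *affected* positions form the least set that contains the head positions of each existential variable, and of each variable that occurs in the body only at affected positions. The set $\Sigma$ is *weakly frontier-guarded* if each rule has a body atom containing all frontier variables that occur in the body only at affected positions.

Homomorphisms fix all constants. A model of $\Sigma\cup I$ is *universal* if it maps homomorphically into every model. The core chase terminates exactly when a finite universal model exists (Deutsch, Nash, & Remmel, 2008). Given any universal model $U$, this holds if and only if $U$ has an endomorphism with finite image. Indeed, some power of such an endomorphism is a retraction, and a retract of a model is a model.

A *datalog query* is a finite set $P$ of rules without existential variables whose head predicates occur neither in $\Sigma$ nor in $I$. It is *entailed* if $\Sigma\cup I\cup P\models\mathsf{Goal}$ for a distinguished nullary predicate $\mathsf{Goal}$. Equivalently, $P$ derives $\mathsf{Goal}$ on a universal model. We write $\mathsf{DQ}(\Sigma,I)$ for the set of entailed queries, which is recursively enumerable (r.e.). A formula is *conjunctive* if it is built from atoms and equalities using $\wedge$ and $\exists$. Such formulae can be used as bodies of datalog rules.

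We use standard facts about monadic second-order logic (MSO). An MSO-definable set of finite words is regular (Büchi, 1960). The MSO theory of the full tree over a finite alphabet is decidable, it can express finiteness of sets, and each set of nodes definable in it is effectively a regular language (Rabin, 1969).

### 2.2 Regular Decompositions

We consider structures over a finite relational signature with a reflexive and symmetric relation $E$. Distinct $E$-related elements are *adjacent*, and all graph-theoretic notions refer to adjacency. We require that the arguments of each fact form a clique.

**Definition 2.** *A* regular decomposition *of such a structure $U$ is a finitely branching rooted tree with a tuple $B_t$ of distinct elements, called a* bag, *for each node $t$, such that the following conditions hold.*

1. *Each fact lies within some bag, and the nodes whose bags contain a given element are connected.*
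2. *The* interface *$X_t$, which consists of the elements that $B_t$ shares with the parent bag, is a clique. The interface of the root is empty.*
3. *Each node has one of finitely many* types. *The type determines the length of the bag, the facts on it, the positions of the interface, the types of the children, and the positions shared with each child.*

We write $b$ for the maximal size of a bag. An element is *born* at the highest node whose bag contains it. The *cone* $U_t$ is the substructure on the bags of $t$ and its descendants. The *separators* between two nodes are the interfaces corresponding to the edges of the tree path between them. We use the following two properties.

- (P1) Each clique lies in a bag. If adjacent elements are born at different nodes, then one node is an ancestor of the other, and the element born higher belongs to the interface of the lower node.
- (P2) An induced path with ends in $B_s$ and $B_t$ lies within the bags on the tree path from $s$ to $t$.

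Property (P1) holds for all tree decompositions. For (P2), a path that leaves these bags must return through the interface by which it left, and this interface is a clique, so the path has a chord.

**Proposition 3.** *Let $\Sigma$ be weakly frontier-guarded, and let $I$ be an instance. Then $\Sigma\cup I$ has a universal model that, once expanded with certain datalog-definable relations, has a computable regular decomposition.*

*Proof.* Consider the following tree. The root bag contains all constants of $\Sigma\cup I$, and the root carries the facts of $I$. A node $t$ has a child for each rule $r$ and each mapping $\pi$ from the frontier of $r$ to $B_t$. The bag of this child contains the constants, the image of $\pi$, and a fresh null for each existential variable. The child carries the corresponding instance of the head of $r$.

Let $F$ be the least set of nodes that contains the root and satisfies the following condition: if $t\in F$ and $\pi$ extends to a match of the body of $r$ in the facts carried by $F$, then the child of $t$ for $r$ and $\pi$ is in $F$. Let $U$ consist of the facts carried by $F$.

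Since $U$ is obtained by rule applications, it maps into every model. Nulls occur only at affected positions. Hence, in each body match, the nulls assigned to the frontier occur together in one fact, and the whole frontier is mapped into the bag of some node of $F$. Thus, $U$ is a model.

Expand $U$ with a unary predicate for each constant. Let $E$ relate $x$ and $y$ if $x=y$, or they occur in a common fact, or one of them is a constant. These relations are datalog-definable, and $F$ satisfies conditions 1 and 2.

The set $F$ is the least fixpoint of a monotone MSO-definable operator on the tree, so it is MSO-definable. The same then holds for the set of nodes at which a given fact holds on given bag positions. All these sets are effectively regular. The states of a product automaton for them, together with the bag size and the last pair $(r,\pi)$ read, serve as types. □

### 2.3 Counters

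**Definition 4.** *A datalog program* defines a counter *in $U$ if it derives relations $\mathsf{Zero}(p)$ and $\mathsf{Succ}(p,p')$ on tuples of some fixed length with the following properties.*

- *There is a partial function $\mathsf{val}$ from tuples to $\mathbb N$ such that $\mathsf{Zero}(p)$ implies $\mathsf{val}(p)=0$, and $\mathsf{Succ}(p,p')$ implies that both values are defined and $\mathsf{val}(p')=\mathsf{val}(p)+1$.*
- *There are arbitrarily long $\mathsf{Succ}$-chains that start in $\mathsf{Zero}$.*

**Lemma 5.** *If a datalog program defines a counter in a universal model of $\Sigma\cup I$, then $\mathsf{DQ}(\Sigma,I)$ is r.e.-complete.*

*Proof.* Given a two-counter machine, introduce a predicate $\mathsf{Conf}_s(p,p')$ for each state $s$. Initialise both arguments with $\mathsf{Zero}$. Implement increments by following $\mathsf{Succ}$ forwards, decrements of nonzero counters by following it backwards, and zero tests by $\mathsf{Zero}$. Derive $\mathsf{Goal}$ in the halting state.

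Under $\mathsf{val}$, each derived fact describes a reachable configuration. Conversely, a halting run can be simulated along any sufficiently long chain. The claim follows since halting of two-counter machines is r.e.-complete (Minsky, 1967). □

## 3. Recognising Patterns That Cannot Be Folded

In Sections 3 and 4 we fix a structure $U$ with a regular decomposition.

### 3.1 Tests

We first introduce predicates which state that a cone, or a part of one, can be mapped to a given place.

For each type $q$, let $\psi_q$ be the following conjunction, with one variable for each bag position. It contains all facts on the bag and, for each child of type $q'$, an atom $\lambda_{q'}(\vec x)$ on the positions shared with that child.

For each subset $\psi$ of the conjuncts of some $\psi_q$ and each repetition-free, possibly empty tuple $\vec x$ of variables of $\psi$, we introduce a predicate $\lambda_{\psi,\vec x}$, called a *test*. The predicate $\lambda_q$ is the test for the whole of $\psi_q$ and its interface variables. There are finitely many tests.

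For $\lambda=\lambda_{\psi,\vec x}$, let $\vec y$ be the remaining variables of $\psi$, and define conjunctive formulae

$$\lambda^0(\vec x)=\bigwedge_{i,i'}E(x_i,x_{i'}),\qquad \lambda^{N+1}(\vec x)=\lambda^0(\vec x)\wedge\exists\vec y.\psi^N .$$

Here and below, $\varphi^N$ is the result of replacing each test $\mu$ in $\varphi$ with $\mu^N$. By induction, $\lambda^{N+1}$ implies $\lambda^N$. An atom $\lambda(\vec a)$ *holds to depth $N$* if $\lambda^N(\vec a)$ is true, and it *holds* if it holds to every depth.

Let $U^*$ be an $\omega$-saturated elementary extension of $U$. By saturation, $U^*$ satisfies

$$\lambda(\vec x)\leftrightarrow\lambda^0(\vec x)\wedge\exists\vec y.\psi. \tag{3}$$

If $t$ has type $q$, then $B_t$ satisfies $\psi_q$. Conversely, by applying (3) down the tree, each mapping from $B_t$ to $U^*$ that satisfies $\psi_q$ extends to a homomorphism from $U_t$ to $U^*$.

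A test on elements of a cone may be witnessed outside the cone. The next lemma shows that the top bag records all that matters about such witnesses.

**Lemma 6.** *Let $g:U_t\to U^*$ be a homomorphism. Assume that each test atom on $B_t$ that holds to depth $N$ is mapped by $g$ to an atom that holds. Then each test atom on $U_t$ that holds to depth $N+k$ is mapped by $g$ to an atom that holds to depth $k$.*

*Proof.* The proof is by induction on $k$. The case $k=0$ holds since $g$ preserves $E$.

Assume that $\lambda_{\psi,\vec x}(\vec a)$ holds to depth $N+k+1$, and let $\theta$ be a corresponding match of $\psi^{N+k}$ in $U$. Let $\psi'$ contain the conjuncts of $\psi$ that $\theta$ does not map into $U_t$. The image of such a conjunct is a clique with an element outside $U_t$, so by (P1) it meets $U_t$ only in $X_t$.

Let $\vec x'$ list the variables of $\psi'$ that are mapped into $X_t$. Since $X_t$ is a clique, $\lambda_{\psi',\vec x'}(\theta\vec x')$ holds to depth $N$. Hence $\lambda_{\psi',\vec x'}(g\theta\vec x')$ holds, and (3) provides values for the other variables of $\psi'$. These are exactly the variables that $\theta$ maps outside $U_t$.

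Map all remaining variables by $g\theta$. Then $\psi'$ is satisfied, the facts outside $\psi'$ are preserved by $g$, and the tests outside $\psi'$ hold to depth $k$ by the induction assumption. □

We now fix an integer $c\ge1$ with the following property. Let $\sigma$ and $\sigma'$ be conjunctions of facts and tests over $2b$ variables, where $\sigma$ may be empty, and let $\vec z$ be the variables of $\sigma'$ that do not occur in $\sigma$.

> (★) If $\sigma\to\exists\vec z.(\sigma')^c$ is valid in $U^*$, then so is $\sigma\to\exists\vec z.\sigma'$.

Such $c$ exists because there are finitely many pairs $\sigma,\sigma'$ and, by saturation, a counterexample to the second implication already fails at some finite depth.

### 3.2 Layouts

A *pattern* is a finite structure over the signature of $U$ and the tests of positive arity, in which $E$ is reflexive and symmetric and the arguments of each atom form a clique. We use three kinds of mappings of a pattern $H$.

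- A *match* is a mapping into $U^*$ under which all atoms of $H$ hold.
- An *$N$-map* is a mapping into $U$ under which the facts of $H$ hold and its tests hold to depth $N$.
- A match or an $N$-map is *faithful* if it is injective and maps non-adjacent elements to non-adjacent elements.

Since $U^*$ is an elementary extension of $U$, a pattern with a faithful match has a faithful $N$-map for each $N$.

We next define a local certificate for the existence of a match.

**Definition 7.** *A* layout *of a pattern $H$ is an ordered partition of its elements into connected* groups, *together with a formula $\chi_G$ for each group $G$. Let $Y(G)$ contain the elements of earlier groups that are adjacent to $G$. The formula $\chi_G$ is a conjunction of facts and tests over at most $b$ variables, of which the elements of $G\cup Y(G)$ are free and the others are existentially quantified. The following conditions must hold.*

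1. *Each atom of $H$ with arguments in $G\cup Y(G)$ is a conjunct of $\chi_G$.*
2. *If $Y(G)=\emptyset$, then $\chi_G$ is satisfiable in $U^*$. Otherwise, there is an earlier group $G'$ adjacent to $G$ such that $Y(G)\subseteq G'\cup Y(G')$ and $\chi_{G'}\to\exists G.\chi_G$ is valid in $U^*$.*

The linear bound in the following lemma is in the spirit of saturation methods for pushdown systems (Bouajjani, Esparza, & Maler, 1997). It is independent of how far apart the images of the elements lie in the decomposition.

**Lemma 8.** *Let $H$ be a pattern with $n$ elements. If $H$ has a faithful $cn$-map, then it has a layout. If $H$ has a layout, then it has a match.*

*Proof.* Given a layout, assign values to the groups in order, maintaining that $\chi_G$ is true for each processed group $G$. Condition 2 makes each step possible. The arguments of an atom of $H$ form a clique, so they lie in $G\cup Y(G)$ for the last group $G$ that they meet. By condition 1, the result is a match.

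For the first claim, identify $H$ with its image under a faithful $cn$-map. For each node $t$, take as groups the connected components of the set of elements of $H$ born at $t$. Order the groups by the depth of their nodes. For a group $G$ born at $t$, we have $Y(G)\subseteq X_t$ by (P1).

Let $k(t)\le n$ be the number of nodes between the root and $t$, inclusive, at which an element of $H$ is born. Let $\sigma_t$ be the conjunction of all facts on $B_t$ and all test atoms on $B_t$ that hold to depth $c\cdot k(t)$. Obtain $\chi_G$ from $\sigma_t$ by quantifying all elements outside $G\cup Y(G)$. Condition 1 is immediate. Since $k(t)\ge1$, formula $\sigma_t^c$ is satisfiable, so $\chi_G$ is satisfiable by (★).

Assume now that $Y(G)\neq\emptyset$. Choose $y\in Y(G)$ whose birth node $s$ is lowest, and let $G'$ be its group. The set $Y(G)$ is a clique in $U$, and hence in $H$ by faithfulness. Each of its other elements is therefore adjacent to $y$, and it is born at or above $s$. Thus, $Y(G)\subseteq G'\cup Y(G')$.

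If $s$ has type $q$, then $\sigma_s$ contains $\psi_q$. Hence each assignment satisfying $\sigma_s$ in $U^*$ extends to a homomorphism $g:U_s\to U^*$. Since $k(t)>k(s)$, Lemma 6 shows that $g$ satisfies $\sigma_t^c$. By (★), each assignment satisfying $\sigma_s$ extends to one satisfying $\sigma_t$. As $Y(G)\subseteq B_s$ and $G\cap B_s=\emptyset$, condition 2 follows. □

### 3.3 Rigid Words

We encode path-like patterns as words over a finite alphabet. A *letter* is a pattern on $\{1,\dots,m\}$ with $0\le m\le b$, together with a partial injection into $\{1,\dots,b\}$ whose domain is a clique. The injection specifies which elements are *inherited* from which positions of the preceding letter. The other elements are *introduced* by the letter.

We consider only words in which the first letter inherits nothing and each other letter inherits a clique of its predecessor. Gluing the letters of such a word $w$ produces a pattern $H_w$. Note that appending a letter does not add edges between existing elements.

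**Definition 9.** *A word $w$ is* rigid *if $H_w$ has a match and, for each prefix $w'$ of $w$ including $w$ itself, all matches of $H_{w'}$ are faithful.*

**Lemma 10.** *The set of rigid words is regular. Furthermore, if $w$ is rigid and $N\ge c\,|H_w|$, then each $N$-map of $H_w$ is faithful.*

*Proof.* For the second claim, consider the image of $H_w$ under an $N$-map $h$, together with all $E$-facts of $U$ on it. By Lemma 8, this pattern has a match $g$. Then $gh$ is a match of $H_w$, so it is faithful, and therefore so is $h$.

For the first claim, a *collapse* of $H_w$ is a pattern obtained by identifying elements introduced by the last letter with other elements, and by adding edges at such elements. At least one proper identification or new edge is required. We show that $w$ is rigid if and only if

> (♦) $H_w$ has a layout, and for no prefix $w'$ of $w$ does a collapse of $H_{w'}$ have a layout.

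If $w$ is rigid, then $H_w$ has a faithful match and hence a layout. A layout of a collapse of $H_{w'}$ would yield a match of $H_{w'}$ that is not faithful.

Conversely, assume (♦), so that $H_w$ has a match. Suppose that $w'$ is a shortest prefix with a match that is not faithful. This match is faithful on the elements introduced before the last letter. Its image, with all $E$-facts of $U^*$ on it, is thus a collapse of $H_{w'}$. This collapse has a faithful match and hence a layout, which is a contradiction.

It remains to express (♦) in MSO on words. An element of $H_w$ is represented by the letter and position at which it is introduced, and its later occurrences are MSO-definable. A collapse is specified by at most $b$ elements and $b$ sets of elements.

To specify a layout, label each element with the formula of its group, up to renaming, and with its variable in that formula. Label each edge between two groups with its direction and with the variable that represents its earlier end in the formula of the later group. Only the order of adjacent groups matters, so it suffices that these directions are consistent and acyclic. Each edge lies within a letter or is incident with one of at most $b$ distinguished elements, so all labels can be encoded by sets of word positions. Finally, conditions 1 and 2 involve boundedly many elements and refer to a fixed finite table of satisfiable formulae and valid implications. Hence (♦) is MSO-definable. □

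## 4. Measuring Length

In this section we assume that $U$ has no endomorphism with finite image. Our goal is to construct the following device.

**Definition 11.** *Let $\alpha(\vec x)$ and $\rho(\vec x,\vec y)$ be conjunctive formulae that may use tests, with $|\vec x|=|\vec y|$. A* walk *of length $m\ge1$ and depth $N$ is a sequence $\vec a_0,\dots,\vec a_m$ in $U$ such that $\alpha^N(\vec a_0)$ and all $\rho^N(\vec a_i,\vec a_{i+1})$ are true. The formulae form a* ruler *with integer constants $C,K\ge1$ if the following conditions hold.*

- *(R1) For each $m$, formula $\alpha(\vec x_0)\wedge\bigwedge_{i<m}\rho(\vec x_i,\vec x_{i+1})$ is satisfiable in $U^*$.*
- *(R2) If walks of lengths $n$ and $m$, with depths at least $Cn$ and $Cm$ respectively, both lead from $\vec a$ to $\vec e$, then $\vec a\ne\vec e$ and $m\le Kn$.*

### 4.1 Incompressible Substructures and Fans

A finite induced substructure of $U$ is *incompressible* if all its homomorphisms into $U$ are faithful. The same then holds for its homomorphisms into $U^*$. Each finite substructure of $U$ maps onto an incompressible one: choose a homomorphism into $U$ whose image has as few elements as possible and, subject to this, as many edges as possible.

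A *$j$-fan of length $n$* consists of a set $S$ of $j$ elements and an induced path that avoids $S$ and has at least $n$ vertices adjacent to all elements of $S$. We call these vertices *special*. For $j=0$, a fan is simply an induced path.

**Lemma 12.** *There is a largest $j\ge0$ such that incompressible substructures contain $j$-fans of all lengths.*

*Proof.* The treewidth of $U$ is below $b$, so $U$ does not contain the complete bipartite graph $K_{b,b}$. This excludes all $j\ge b$.

Assume that $j=0$ does not qualify, so induced paths in incompressible substructures have bounded length. A graph with a sufficiently long path contains a long induced path or $K_{b,b}$ as a subgraph (Galvin, Rival, & Sands, 1982). Hence all paths in incompressible substructures have bounded length, and so their depth-first search forests have bounded height.

We now use a standard argument about bounded tree-depth (Nešetřil & Ossona de Mendez, 2006). Each fact lies on one branch of such a forest, so the conjunctive sentence describing the substructure can be written with bounded quantifier rank. Incompressible substructures thus fall into finitely many classes of homomorphic equivalence. Let $F$ be the union of one representative from each class. Every finite substructure of $U$ maps into the finite structure $F$, and by compactness so does $U$. This contradicts our assumption. □

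We fix this $j$. We also fix $\ell\ge4$ such that no incompressible substructure contains a $(j+1)$-fan of length $\ell$.

**Lemma 13.** *The patterns of rigid words contain $j$-fans of all lengths.*

*Proof.* Let $D$ be incompressible, and let $t$ be a node. Let $w_t$ be the word that has one letter for each node $s$ on the branch from the root to $t$. This letter describes $D\cap B_s$ with all facts and tests that hold there. By (P1), the graph of $H_{w_t}$ is an induced subgraph of $D$.

We show that $w_t$ is rigid. The identity is a match. Let $h$ be any match, and let $s$ be a node that is not on the branch but whose parent is. Let $q$ be the type of $s$. The test for $\psi_q$ and the positions of $D\cap X_s$ holds on $D\cap X_s$, so it also holds on the image of this set. Hence the restriction of $h$ to $D\cap X_s$ extends to a homomorphism of $U_s$. Together, these extensions yield a homomorphism from $D$ to $U^*$ that extends $h$, so $h$ is faithful. The same argument applies to all prefixes of $w_t$.

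Now let $D$ contain a $j$-fan $(S,Q)$ of length $2n$ with $n\ge3$. Since $Q$ is connected, it has a vertex whose birth node is an ancestor of, or equal to, all other birth nodes on $Q$. Split $Q$ at this vertex, and let $Q'$ be a part with at least $n$ special vertices. Let $t$ be the birth node of the other end of $Q'$. By (P2), $Q'$ lies in $H_{w_t}$.

If an element of $D$ lies outside $H_{w_t}$, then its neighbours in $H_{w_t}$ belong to one interface. An interface is a clique, so it contains at most two vertices of $Q'$. Thus, $S$ lies in $H_{w_t}$ as well. □

### 4.2 A Periodic Pattern

For words $u$ and $v$, we write $H_m$ for $H_{uv^m}$. We write $Z_i$ for the tuple of elements of $H_i$ that a further copy of $v$ inherits. Each $Z_i$ is a clique, and it separates the elements introduced earlier from those introduced later.

**Lemma 14.** *There are words $u$ and $v$ such that each $uv^m$ is rigid and the following properties hold.*

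1. *A set $S$ with $|S|\ge j$ occurs in all $Z_i$ at the same positions, and the sets $Z_i\setminus S$ are pairwise disjoint.*
2. *For each $m\ge1$, the graph $H_m-S$ contains a path from $Z_0$ to $Z_m$.*

*Proof.* Extend the letters with marks on the introduced elements. Consider the rigid words whose marks describe a $j$-fan and its special vertices. This is an MSO condition, so by Lemma 10 these words form a regular language. By Lemma 13, the number of special vertices is unbounded. Pumping yields $u$, $v$, and $u'$ such that each $uv^nu'$ is in the language and $v$ introduces a special vertex. Prefixes of rigid words are rigid, so each $uv^m$ is rigid.

The elements shared by $Z_i$ and $Z_{i+1}$ define a partial injection on positions that does not depend on $i$. Replace $v$ with a power of itself so that this injection is idempotent, and thus is the identity on its domain. Let $S$ contain the elements at these positions. Then the sets $Z_i\setminus S$ are pairwise disjoint.

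Consider the fan $(S_0,Q)$ marked in $uv^nu'$ for $n=3(b+1)$. No element of $S_0$ is introduced by $v$, since $|S_0|$ does not depend on $n$. None is introduced by $u'$, since an element has at most $b$ neighbours introduced before it. Each element of $S_0$ is therefore introduced by $u$, and it is adjacent to a vertex introduced by the second copy of $v$. Hence $S_0\subseteq Z_0\cap Z_1=S$, which proves property 1.

The graph $Q-S$ has at most $b+1$ components, so one of them contains special vertices from three different copies of $v$. This component crosses both $Z_i$ and $Z_{i+1}$ for some $i$. It thus contains a path from $Z_i\setminus S$ to $Z_{i+1}\setminus S$ within a single copy of $v$. The same path exists in every copy, and these paths can be joined because each $Z_i$ is a clique. □

### 4.3 The Ruler

Two walks between the same ends can differ greatly in length only if one vertex of the shorter walk is adjacent to many vertices of the longer one. This would create a fan that the choice of $j$ excludes.

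**Lemma 15.** *The structure $U$ has a ruler.*

*Proof.* Take $u$, $v$, and $S$ from Lemma 14. Let $\alpha$ describe $H_u$, with $Z_0$ free. Let $\rho$ describe one copy of $v$, with the tuple it inherits and the tuple it passes on free. Walks of length $m$ and depth $N$ are then exactly the images of $Z_0,\dots,Z_m$ under $N$-maps of $H_m$. Condition (R1) holds since $uv^m$ is rigid.

Choose $d$ such that $|H_m|\le dm$ for each $m\ge1$, and let

$$K=(b+1)\,\ell d,\qquad C=c\,dK.$$

Let $Q_m$ be a shortest path from $Z_0$ to $Z_m$ in $H_m-S$. This path is induced, and it crosses the disjoint sets $Z_i\setminus S$. Hence it has more than $m$ vertices and, for each $i\le m$, its first $i$ vertices lie in $H_i$.

To prove (R2), let $h$ be a $Cn$-map of $H_n$ and let $h'$ be a $Cm$-map of $H_m$, both leading from $\vec a$ to $\vec e$. Both maps are faithful by Lemma 10, so $\vec a\ne\vec e$. They agree on $S$, and we write $S'$ for its image. Assume that $m>Kn$.

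Choose nodes whose bags contain the cliques $\vec a$ and $\vec e$. Each separator between these nodes contains $S'$ and a vertex of $h(Q_n)$. By (P2), the induced path $h'(Q_m)$ lies in the bags on the tree path between the two nodes. Consecutive vertices of $h'(Q_m)$ that avoid all these separators lie in a single bag of that tree path. Thus, among any $b+1$ consecutive vertices, one belongs to a separator.

Let $Q'$ consist of the first $Kn$ vertices of $h'(Q_m)$. At least $\ell dn$ of them belong to a separator. Since separators are cliques, each of these vertices is $E$-related to all of $S'$ and to some vertex of $h(Q_n)$. The latter path has at most $dn$ vertices. Hence some $z\in h(Q_n)$ is $E$-related to $\ell$ vertices of $Q'$ that are adjacent to all of $S'$.

Let $D_0$ be a finite induced substructure of $U$ that contains $h(H_n)$, $h'(H_{Kn})$, and witnesses that all their tests hold to depth $Cn$. Let $g$ map $D_0$ onto an incompressible substructure $D$. Then $gh$ and $gh'$ are $Cn$-maps of $H_n$ and $H_{Kn}$, respectively. Since $Cn\ge c\,|H_{Kn}|$, both are faithful by Lemma 10.

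Consequently, $g(Q')$ is an induced path that avoids $g(S')$, the set $g(S')$ has at least $j$ elements, and $g(z)\notin g(S')$. Furthermore, $g(z)$ is $E$-related to $\ell\ge4$ vertices of the induced path $g(Q')$, so it does not lie on this path. Hence $D$ contains a $(j+1)$-fan of length $\ell$, which is a contradiction. □

## 5. From Rulers to Undecidability

A ruler is reliable only if its tests are checked to a depth proportional to the length of the walk. To enforce such a depth, a datalog program needs a way of counting, which is what we are trying to construct. We resolve this circularity by unfolding the tests a fixed number of times for each step of a walk that has already been verified. Condition (R2) ensures that the program cannot take a substantial shortcut.

**Lemma 16.** *If $U$ has a ruler, then some datalog program defines a counter in $U$.*

*Proof.* Let $\kappa=K+1$, $M=CK\kappa$, and $N_i=C\kappa^{i+1}$. For a pair of tuples $p=\vec y\vec z$, let $\mathsf{val}(p)=i$ if some walk of length $\kappa^i$ and depth $C\kappa^i$ leads from $\vec y$ to $\vec z$. By (R2), at most one such $i$ exists.

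The program uses predicates $\mathsf{T}_\lambda$ and $\mathsf{A}_\lambda$ for each test $\lambda$, and two abbreviations.

- Formulae $\alpha[p]$ and $\rho[p]$ are obtained from $\alpha$ and $\rho$ by replacing each test atom $\lambda(\vec x)$ with $\mathsf T_\lambda(p,\vec x)$ and adding the conjunct $\mathsf{Num}(p)$.
- Formula $\lambda^M[p,\vec y,\vec z]$ is obtained by unfolding $\lambda$ to $M$ levels using (3), and then replacing each remaining test atom $\mu(\vec x')$ with $\mathsf A_\mu(p,\vec y,\vec z,\vec x')$.

The rules are as follows. Variables that occur only in a head range over all elements.

$$\alpha^C(\vec y)\wedge\rho^C(\vec y,\vec z)\to\mathsf{Zero}(\vec y\vec z)\tag{4}$$
$$\mathsf{Zero}(p)\to\mathsf{Num}(p)\qquad\quad\mathsf{Succ}(p,p')\to\mathsf{Num}(p')\tag{5}$$
$$\mathsf{Zero}(p)\wedge\lambda^{N_0}(\vec x)\to\mathsf T_\lambda(p,\vec x)\tag{6}$$
$$\mathsf{Zero}(p')\wedge\bigwedge_{r<\kappa}\rho[p](\vec y_r,\vec y_{r+1})\to\mathsf W(p,p',\vec y_0,\vec y_\kappa)\tag{7}$$
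$$\mathsf{Succ}(p',p'')\wedge\bigwedge_{r<\kappa}\mathsf W(p,p',\vec y_r,\vec y_{r+1})\to\mathsf W(p,p'',\vec y_0,\vec y_\kappa)\tag{8}$$
$$\alpha[p](\vec y)\wedge\mathsf W(p,p,\vec y,\vec z)\to\mathsf{Succ}(p,\vec y\vec z)\tag{9}$$
$$\mathsf{Num}(p)\wedge\lambda^0(\vec x)\to\mathsf A_\lambda(p,\vec y,\vec y,\vec x)\tag{10}$$
$$\rho[p](\vec z,\vec z')\wedge\lambda^M[p,\vec y,\vec z](\vec x)\to\mathsf A_\lambda(p,\vec y,\vec z',\vec x)\tag{11}$$
$$\mathsf{Succ}(p,\vec y\vec z)\wedge\mathsf A_\lambda(p,\vec y,\vec z,\vec x)\to\mathsf T_\lambda(\vec y\vec z,\vec x)\tag{12}$$

(Soundness) Let $\delta_i(\vec y,\vec z)\in\mathbb N\cup\{\infty\}$ be the least number of $\rho^{N_i}$-steps that lead from $\vec y$ to $\vec z$ in $U$. We prove by induction on derivations that the arguments $p$ and $p'$ of each derived fact have values, say $i$ and $i'$, and that the following claims hold.

1. $\mathsf{Zero}(p)$ implies $i=0$, and $\mathsf{Succ}(p,p')$ implies $i'=i+1$.
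2. $\mathsf T_\lambda(p,\vec x)$ implies $\lambda^{N_i}(\vec x)$.
3. $\mathsf W(p,p',\vec y,\vec z)$ implies that a sequence of exactly $\kappa^{i'+1}$ steps of $\rho^{N_i}$ leads from $\vec y$ to $\vec z$.
4. $\mathsf A_\lambda(p,\vec y,\vec z,\vec x)$ implies $\lambda^{Mn}(\vec x)$ for each natural number $n\le\delta_i(\vec y,\vec z)$.

Rules (4)–(10) preserve these claims directly. Rule (11) does so because $\delta_i(\vec y,\vec z')\le\delta_i(\vec y,\vec z)+1$.

In rule (12), the pair $\vec y\vec z$ has value $i+1$, so it is joined by a walk of length $\kappa^{i+1}$ and depth $N_i$. By (R2) we have $\vec y\neq\vec z$, so $\delta=\delta_i(\vec y,\vec z)$ satisfies $1\le\delta\le\kappa^{i+1}$. The pair is thus also joined by a walk of length $\delta$ and depth $N_i\ge C\delta$. Applying (R2) again gives $\kappa^{i+1}\le K\delta$. Hence $M\delta\ge N_{i+1}$, and Claim 4 yields Claim 2.

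(Long chains) Evaluate the program on $U^*$. We construct a $\mathsf{Succ}$-chain $p_0,p_1,\dots$ that starts in $\mathsf{Zero}$, such that $\mathsf T_\lambda(p_i,\vec x)$ is derived whenever $\lambda(\vec x)$ holds. Condition (R1) and rules (4) and (6) provide $p_0$.

Given $p_0,\dots,p_i$, take $\vec a_0,\dots,\vec a_m$ from (R1) with $m=\kappa^{i+1}$. By induction on $r\le i$, rules (7) and (8) derive $\mathsf W(p_i,p_r,\cdot,\cdot)$ for each segment of this sequence of length $\kappa^{r+1}$. Rule (9) then derives $\mathsf{Succ}(p_i,p_{i+1})$ for $p_{i+1}=\vec a_0\vec a_m$. By (3) and induction on $r\le m$, rules (10) and (11) derive $\mathsf A_\lambda(p_i,\vec a_0,\vec a_r,\vec x)$ whenever $\lambda(\vec x)$ holds. Rule (12) completes the step.

Each finite part of this chain has a finite derivation, whose existence is expressed by a conjunctive sentence. This sentence is true in $U^*$, and hence in $U$. □

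We can now prove our main result.

**Theorem 17.** *Let $\Sigma$ be a weakly frontier-guarded set of equality-free rules, and let $I$ be an instance. If $\Sigma\cup I$ has a finite universal model, then $\mathsf{DQ}(\Sigma,I)$ is decidable. Otherwise, $\mathsf{DQ}(\Sigma,I)$ is r.e.-complete.*

*Proof.* In the first case, evaluate the query in the finite universal model. In the second case, the structure $U$ from Proposition 3 has no endomorphism with finite image. By Lemmas 15 and 16, some program defines a counter in $U$. We add the rules that define the auxiliary relations of Proposition 3 and apply Lemma 5. □

The counter program depends on $\Sigma$ and $I$, and we have not shown how to compute it from them. The reduction needs only its existence.

## 6. Acyclicity and Data Complexity

We next fix the rules and the query, and let the instance vary. We first note that the criterion of Theorem 17 can be checked. Hernich (2012) proved this for guarded rules, and in our setting it follows quickly from Proposition 3.

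**Proposition 18.** *Given a weakly frontier-guarded $\Sigma$ and an instance $I$, one can decide whether $\Sigma\cup I$ has a finite universal model.*

*Proof.* The structure $U$ has an endomorphism with finite image if and only if there is a finite set $\mathcal A$ of atoms $\lambda_q(\vec a)$ on cliques of $U$ with two properties. First, $\mathcal A$ contains the nullary atom for the type of the root. Second, for each $\lambda_q(\vec a)\in\mathcal A$, the tuple $\vec a$ extends to an assignment of $\psi_q$ whose facts are in $U$ and whose tests are in $\mathcal A$.

Indeed, the images of all interfaces under such an endomorphism form such a set. Conversely, one can fix an assignment for each atom of $\mathcal A$ and build an endomorphism from the root downwards. Since cliques lie in bags, the condition can be expressed in MSO on the decomposition. □

Zhang, Zhang, and You (2015) showed that rule sets with a finite skolem chase can be rewritten into weakly acyclic ones. For frontier-guarded rules, the next theorem derives such a rewriting from decidability alone. For each predicate $R$ of $\Sigma$, let $\hat R$ be a fresh copy, and let $\hat P$ be the query $P$ with each such $R$ replaced by $\hat R$. Instances may use predicates outside $\Sigma$, but not the fresh predicates introduced by the rewriting.

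**Theorem 19.** *For each constant-free, equality-free, frontier-guarded rule set $\Sigma$, exactly one of the following holds, and one can decide which.*

1. *The core chase of $\Sigma$ terminates on all instances. There is a weakly acyclic rule set $\Sigma'$ such that, for each instance $I$ and each datalog query $P$, we have $P\in\mathsf{DQ}(\Sigma,I)$ if and only if $\hat P\in\mathsf{DQ}(\Sigma',I)$. Each datalog query has polynomial data complexity.*
2. *There is a fixed datalog query $P$ such that $\{I\mid P\in\mathsf{DQ}(\Sigma,I)\}$ is r.e.-complete.*

*Proof.* Assume first that $\Sigma\cup I_0$ has no finite universal model for some $I_0$. Fix a two-counter machine whose set of halting inputs is r.e.-complete. Let $I_n$ extend $I_0$ with a path of length $n$ with marked ends, using fresh constants and predicates. The rules of $\Sigma$ do not apply to this path. Let $P$ define the counter for $\Sigma$ and $I_0$, follow $\mathsf{Succ}$ along the path to load $n$, and then simulate the machine as in Lemma 5. This gives case 2.

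Now consider an arbitrary instance $I$ and its skolem chase $U$. We partition the nulls of $U$ into finitely many *blocks*. A rule application whose frontier is mapped to constants starts a new block, and these constants form the *base* of the block. In any other application, the nulls of the frontier occur in one fact, and the new nulls join their block. By induction and frontier-guardedness, a fact with a null of a block $\beta$ contains only nulls of $\beta$ and constants of its base.

Let $m$ be the maximal number of atoms in a rule body. Consider all conjunctions of at most $m$ atoms, over the predicates of $\Sigma$, variables, and the base of $\beta$, that have a match in $U$. Let $J_\beta$ be the instance that contains one copy of each such conjunction, with fresh constants in place of variables. The size of $J_\beta$ is bounded by a number computable from $\Sigma$.

Assume that every instance of at most this size has a finite universal model with at most $s$ elements, and let $F_\beta$ be such a model for $J_\beta$. Since $J_\beta$ can be mapped into $U$ while fixing the base, so can $F_\beta$.

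Conversely, the facts with a null of $\beta$ can be mapped into $F_\beta$ while fixing the base. To see this, consider the rule applications that produce such facts, in chase order. The matched body atoms that contain a null of $\beta$ have already been mapped. The other body atoms share only base constants with these atoms and with the frontier, so they can be mapped to their copy in $J_\beta$. Thus, the body has a match in the model $F_\beta$, which supplies images for the new nulls.

Composing these two mappings for every block gives an endomorphism of $U$ with finite image. Hence finite universal models exist for all instances if they exist for the instances of bounded size. By Proposition 18, this is decidable.

It remains to construct $\Sigma'$ in this case. We may assume that $s$ is at least the maximal arity in $\Sigma$. The certain answers to a CQ under frontier-guarded rules can be computed from the instance by a datalog program (Bárány, Benedikt, & ten Cate, 2013; Gottlob, Rudolph, & Šimkus, 2014). For each CQ $\varphi(\vec x)$ over the predicates of $\Sigma$ with at most $s$ variables, let $\Sigma'$ contain such a program, over fresh predicates and with output $\mathsf{Ans}_\varphi$, and the rule

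$$\mathsf{Ans}_\varphi(\vec x)\to\hat\varphi(\vec x).$$

The copies $\hat R$ occur in no body, so $\Sigma'$ is weakly acyclic and its chase can be computed in time polynomial in $I$. After renaming each $\hat R$ to $R$, the part of this chase over the copies maps into $U$. It also contains all null-free facts of $U$ over the predicates of $\Sigma$, and a copy of each $F_\beta$. It is therefore homomorphically equivalent to $U$ on these predicates, which gives case 1. □

Equality-free weakly acyclic rule sets are MSA and MFA (Cuenca Grau et al., 2013). Thus, for the rules of Theorem 19, these notions already cover, up to rewriting, every rule set over which all datalog queries can be answered.

## 7. Horn Ontologies with Transitive Roles

A normalised Horn-$\mathcal{SHI}$ TBox consists of axioms of the forms

$$A\sqsubseteq\exists R.B,\qquad A\sqcap A'\sqsubseteq B,\qquad A\sqsubseteq\forall R.B,\qquad R\sqsubseteq R',\qquad R\circ R\sqsubseteq R.$$

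Following Cuenca Grau et al. (2013), we identify these axioms with rules and treat $\bot$ as an ordinary concept. All axioms other than transitivity are guarded, so Theorem 17 applies to TBoxes without transitive roles.

We call a TBox *forward* if inverse roles occur only in axioms $A\sqsubseteq\forall R.B$. Since $A\sqsubseteq\forall R^-.B$ expresses $\exists R.A\sqsubseteq B$, this includes normalised $\mathcal{ELH}$ with transitive roles. In this section we classify forward TBoxes completely.

### 7.1 The Reduced Graph

Let $U$ be the skolem chase of a forward TBox $\mathcal T$ and an instance $I$. It consists of the constants, with a tree of nulls below each. Role facts are determined by the tree edges and $I$ via the role axioms, so the MSO argument of Proposition 3 applies to these trees. It shows that they have finitely many subtrees up to isomorphism, and that these can be computed.

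Let $L(x,y)$ be the set of role names that hold from $x$ to $y$. For a set $\Theta$ of roles, let $\Theta^\uparrow$ be its closure under superroles. If $x$ is a null and $L(x,y)\ne\emptyset$, then $y$ is a proper descendant of $x$. If $y$ is a proper descendant other than a child, then $L(x,y)=\Theta^\uparrow$, where $\Theta$ contains the transitive roles that hold on all edges between $x$ and $y$. In particular, passing to a nonempty subpath can only enlarge $L$.

We remove redundancy from $U$ in the manner of simulation-based minimisation (Bustan & Grumberg, 2003). For a null $x$, let $x\preceq y$ if the subtree at $x$ has a homomorphism into $U$ that maps $x$ to $y$. For a constant $x$, let $x\preceq y$ if $x=y$. This preorder has finitely many equivalence classes $[x]$.

For each class $q$ of nulls, the condition $q\preceq y$ is defined in $U$ by a conjunctive formula. To see this, describe the first $N$ levels of each subtree by a formula. The truth of these formulae at $y$ depends only on the subtree at $y$, or on which constant $y$ is. Hence, for some computable $N$, all formulae for $N$ and $N+1$ levels agree on $U$. Whenever one of them holds, a homomorphism can then be built from the top down.

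A *move* of $x$ is a pair $(L(x,y),[y])$ with $L(x,y)\neq\emptyset$. Moves are ordered componentwise by $\subseteq$ and $\preceq$. If $x\preceq x'$, then each move of $x$ lies below a move of $x'$, so equivalent elements have the same maximal moves.

**Definition 20.** *The* reduced graph *$\mathcal G$ has an edge with label $L$ from a class $q$ to a class $q'$ of nulls whenever $(L,q')$ is a maximal move of the elements of $q$. Only classes reachable from constants are retained. For a nonempty path $w$ in $\mathcal G$, let $\tau(w)$ be the set of transitive roles that belong to all its labels. A* cycle *is a nonempty closed path, possibly with repeated vertices. A cycle $w$ is* taut *if none of its labels equals $\tau(w)^\uparrow$.*

Intuitively, an edge with label $\tau(w)^\uparrow$ can be stretched over any number of repetitions of $w$, which prevents a query from counting the repetitions.

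### 7.2 The Classification

**Theorem 21.** *Let $\mathcal T$ be a forward Horn-$\mathcal{SHI}$ TBox, and let $I$ be an instance. If $\mathcal G$ has a taut cycle, then $\mathsf{DQ}(\mathcal T,I)$ is r.e.-complete. Otherwise, it is decidable. In contrast, $\mathcal T\cup I$ has a finite universal model if and only if $\mathcal G$ has no cycle at all.*

*Proof.* For an edge from $q$ to $q'$ with label $L$, consider the conjunctive formula

$$\bigwedge_{R\in L}R(x,y)\ \wedge\ (q'\preceq y). \tag{13}$$

For each $x\in q$, some $y$ satisfies this formula. By maximality, each such $y$ belongs to $q'$ and satisfies $L(x,y)=L$.

Let $V$ consist of the facts of $U$ on constants and the unravelling of $\mathcal G$ below each constant. Each node receives the concepts of its class, and the role facts are closed under the role axioms. By the preceding observation, $V$ maps into $U$. Conversely, we can map $U$ into $V$ from the top down, sending each $x$ to an element whose class lies above $[x]$. This is possible because each move lies below a maximal move, which is either an edge of $\mathcal G$ or leads from a constant to a constant. Thus, $U$ and $V$ are homomorphically equivalent.

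(Finite models) If $\mathcal G$ has no cycle, then $V$ is finite. Otherwise, $U$ contains an infinite sequence of steps (13) that starts at a constant. Its image under any endomorphism is again such a sequence, so it descends strictly through nulls and is infinite.

(Undecidability) Let $w$ be a taut cycle. Let $\alpha(x)$ compose the formulae (13) along a path from a constant to the start of $w$. Let $\rho(x,y)$ compose them along $ww$. We show that $\alpha$ and $\rho$ form a ruler without tests. Walks of all lengths exist, and each walk descends strictly in one tree. Each $\rho$-step of a walk satisfies $L(x,y)=\tau(w)^\uparrow$.

Consider walks of lengths $n$ and $m$ with the same ends. They follow the same tree path. The first walk cuts this path into $2|w|n$ segments, each with a label that properly contains $\tau(w)^\uparrow$. Since subpaths have labels that are at least as large, no segment contains a whole $\rho$-step of the second walk. Each such step therefore has a cut point in its interior, so $m\le2|w|n$. The proof of Lemma 16 does not use the decomposition, so Lemmas 16 and 5 apply.

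(Decidability) Assume that no cycle is taut. We use the stabilisation argument of well-structured transition systems (Finkel & Schnoebelen, 2001). For paths in $\mathcal G$, let $e_1\dots e_n\trianglelefteq w_1\dots w_n$ if each $w_i$ is a nonempty path with the same ends as the edge $e_i$, and either $w_i=e_i$ or the label of $e_i$ is contained in $\tau(w_i)^\uparrow$. The empty path at a vertex is related only to itself. This is a preorder that is compatible with concatenation.

We show that, for each set $\Theta$ of transitive roles, the paths whose labels all contain $\Theta$ are well-quasi-ordered. The proof is by downward induction on $\Theta$. Let $\mathcal W$ contain the empty paths and all paths $w$ with $\tau(w)\supsetneq\Theta$. This set is well-quasi-ordered by the induction assumption. Call an edge *slack* if its label is $\Theta^\uparrow$.

Consider first a path without slack edges, and repeatedly cut off its shortest nonempty prefix $w$ with $\tau(w)=\Theta$. Each piece is a member of $\mathcal W$ followed by one edge, and the remainder belongs to $\mathcal W$. There are fewer pieces than vertices of $\mathcal G$, since otherwise some consecutive pieces would form a taut cycle. Paths without slack edges are thus concatenations of boundedly many members of well-quasi-ordered sets, so they are well-quasi-ordered.

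Every other path has the form $f_0s_1f_1\dots s_rf_r$, where the $s_i$ are its slack edges. By Higman's (1952) lemma, each infinite sequence of such paths contains a path and a later path $f'_0s'_1\dots s'_{r'}f'_{r'}$ with the following property: there is a strictly increasing map $\pi$ with $\pi(0)=0$, $\pi(r)=r'$, and $f_i\trianglelefteq f'_{\pi(i)}$ for each $i$. The part between $f'_{\pi(i-1)}$ and $f'_{\pi(i)}$ is nonempty, it has the same ends as $s_i$, and all its labels contain $\Theta$. Hence the two paths are related by $\trianglelefteq$. This completes the induction, and $\Theta=\emptyset$ covers all paths.

A $k$-tuple of $V$ spans a forest below the constants. Cut this forest at its branching points and at the elements of the tuple. The result has one of finitely many shapes and at most $2k$ segments. Comparing tuples of the same shape segment by segment yields a well-quasi-order on $k$-tuples.

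If $\vec a$ lies below $\vec e$ in this order, then some endomorphism of $V$ maps $\vec a$ to $\vec e$. It stretches the segments as prescribed by $\trianglelefteq$. This preserves classes, so each remaining subtree can be mapped to the identical subtree below the image of its parent.

The stages of a datalog evaluation on $V$ are closed under endomorphisms. They thus form increasing chains of upward-closed sets, and so they stabilise after finitely many rounds. Each stage is first-order definable. The first-order theory of $V$ is decidable, since $V$ is MSO-definable in a regular tree. We can therefore compute the stages until they stabilise, and then check whether $\mathsf{Goal}$ holds. □

**Example 22.** *Let $I=\{A(a)\}$, and let $R$ and $R'$ be transitive.*

*For $A\sqsubseteq\exists R.A$, all edges of $\mathcal G$ have label $\{R\}$. Datalog queries are thus decidable although no finite universal model exists. This simple case also follows from the decidability of datalog over dense orders (Kanellakis, Kuper, & Revesz, 1995).*

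*For $A\sqsubseteq\exists R.B$ and $B\sqsubseteq\exists R'.A$, the cycle with labels $\{R\}$ and $\{R'\}$ is taut, so datalog queries are undecidable. If we add $R'\sqsubseteq R$, then every cycle $w$ has an edge with label $\{R\}=\tau(w)^\uparrow$, and datalog queries become decidable.* ◇

## 8. Conclusions

In this paper, we asked whether finite materialisation is needed for answering recursive queries. For equality-free, weakly frontier-guarded rules it is: whenever no finite universal model exists, a datalog program can define a counter in the chase. For constant-free frontier-guarded rules, this yields a decidable dichotomy between weakly acyclic rewritability and undecidability. Transitive roles allow decidability without finite universal models, and we characterised this exactly for forward Horn-$\mathcal{SHI}$ TBoxes.

Several cases are not covered. We have not treated guarded rules with equality or disjunction, nor TBoxes with role chains or with unrestricted combinations of inverse and transitive roles. Furthermore, the arity of our counter programs depends on the rules and the instance, and we do not know whether Theorem 17 holds for queries whose new predicates have a fixed arity.
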